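\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\II}{\mathbb I}
\newcommand{\GG}{\mathcal G}
\newcommand{\om}{\omega}
\newcommand{\eps}{\epsilon}
\newcommand{\tk}{\tilde\kappa}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\Large\bf Nonparametric Empirical Bayes Estimation in General Location and Scale Families: How Slow Can It Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the posterior risk of empirical Bayes estimators when nothing is assumed about the tails of the prior and no lower bound is imposed on the characteristic function of the error. For a location parameter, an explicit estimator converges at a polynomial rate for every error density with an integrable envelope and a finite moment of order above one. This holds even if the prior is not identifiable. We find the best exponent that can be guaranteed; when all moments exist, it is the exponent of density estimation. Logarithmic rates, of which Benhaddou and Pensky (2012) found no example, do occur, but only if the moment condition fails. For smooth, rapidly decreasing error densities, a single integral gives the minimax exponent of each individual family. A scale parameter can be much harder to estimate than a location parameter: in smooth families the slowest rate is $\exp\{-(1+o(1))\sqrt{8\gamma\log n}\}$, with an explicit constant $\gamma$.
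\end{abstract}

\section{Introduction}

Empirical Bayes (EB) estimation, which goes back to Robbins (1955, 1964), applies when an experiment is repeated many times and its parameter changes from one repetition to the next. Let the pairs $(X_i,\theta_i)$, $1\le i\le n+1$, be independent. Each $\theta_i$ follows an unknown prior $G$, each $X_i$ has a known conditional density $q(x|\theta_i)$, and only the $X_i$ are seen. Given $X_{n+1}=y$, the Bayes estimator of $\theta_{n+1}$ is
\[
t(y)=\frac{\Psi(y)}{p(y)},\qquad p(y)=\int q(y|\theta)\,dG(\theta),\qquad \Psi(y)=\int\theta\, q(y|\theta)\,dG(\theta).
\]
An EB estimator $\hat t$ is built from $X_1,\dots,X_n$. We judge it by the posterior risk $\EE(\hat t-t(y))^2$.

In a location family $X=\theta+Z$, recovering $G$ is a deconvolution problem. Its difficulty depends on how small the characteristic function $f$ of $Z$ becomes. Recovering $t(y)$ involves only the ratio $f'/f$. This observation underlies the estimators of Pensky (1997, 2002) and Raphan and Simoncelli (2011); for lower bounds see Penskaya (1995).

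Benhaddou and Pensky (2012) obtain the rate $n^{-2r/(2r+1+\alpha)}$ when $p$ and $\Psi$ have $r$ derivatives near $y$. For a location family, their $\alpha\ge0$ measures the growth of a weighted $L^2$ norm of $f'/f$. In their Remark~1 they note that exponential growth would lead to logarithmic rates, and that they know of no family where this happens. They also have no general construction for scale families. This raises a basic question. Are the good rates of EB estimation an accident of the textbook families, or are they forced?

The available theory does not decide this. A single real zero of $f$ destroys the integrability of $f'/f$. The rates for linear functionals in deconvolution (Butucea and Comte (2009), Pensky (2017); see Ignatiadis and Wager (2022) for posterior means) rest on two-sided bounds for $|f|$. The theory of Donoho and Liu (1991) turns the question into one about a modulus of continuity, which still has to be evaluated. In deconvolution itself, zeros of $f$ can slow down convergence (Hall and Meister (2007), Belomestny and Goldenshluger (2021)). In EB estimation, as far as we know, such errors have been treated only case by case, as with the uniform law in Fox (1978). The recent sharp results of Polyanskiy and Wu (2021) and Chen and Wu (2026) concern the integrated risk in the normal and Poisson models. Vashistha, Sarkar and Farahi (2026) allow other errors, but derive their denoising rates from deconvolution rates.

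This paper has two objectives. The first is to answer the question for a location parameter, with no lower bound on $|f|$ and no condition on the tails of $G$. Under a mild boundedness condition on the error density, we prove that
\begin{equation}\label{intro}
\PP(|Z|>L)=O(L^{-k}),\ k>1,\quad\mbox{implies}\quad
\EE(\hat t-t(y))^2=O\big(n^{-\frac{2r}{2r+1+\alpha}}\big),\quad \alpha=\frac{2r+2}{k-1},
\end{equation}
and that this $\alpha$ cannot be reduced. So the tails of the error limit the ill-posedness of the problem, whatever the decay and the zeros of $f$ may be. If the error density is smooth enough, no smoothness needs to be assumed of $p$ and $\Psi$. We then obtain exact minimax rates over all priors for errors such as the triangular and the beta. We also construct an error with a finite mean for which no estimator converges faster than logarithmically.

The second objective is to see how far this phenomenon extends. For smooth, rapidly decreasing error densities we compute the minimax exponent of a general posterior expectation in each individual family. The worst rate for a polynomial of degree $j$ in the location parameter is $n^{-1/j+o(1)}$. The worst rate for a scale parameter is slower than every power of $n$ and faster than every power of $\log n$. We determine it with the sharp constant in the exponent.

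Section~\ref{sec:alg} describes the estimator and Section~\ref{sec:rates} bounds its risk. Section~\ref{sec:lower} gives lower bounds, and Section~\ref{sec:adapt} an adaptive version. Section~\ref{sec:scale} treats other functions of the parameter and scale families. Examples are in Section~\ref{sec:ex}, a discussion in Section~\ref{sec:disc}, and all proofs in Section~\ref{sec:proofs}.

\section{EB estimation algorithm}\label{sec:alg}

Let $X_i=\theta_i+Z_i$, where $Z_i$ is independent of $\theta_i$ and has density $q$. Subtracting $y$ from all $X_i$ and $\theta_i$, we take $y=0$. Write $\tilde g(\om)=\int e^{i\om x}g(x)\,dx$, with the same notation for measures, and put $f=\tilde q$. The posterior expectation of a real function $\tau(\theta)$ is
\begin{equation}\label{target}
t=\psi(0)/p(0),\qquad p=q*G,\quad \psi=\kappa*G,\quad \kappa(z)=\tau(-z)q(z).
\end{equation}
Until Section~\ref{sec:scale}, $\tau(\theta)=\theta$. Then $\tk=if'$ and $\Psi(x)=\psi(x)+xp(x)$.

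\medskip\noindent
{\bf Assumption A1.} $\sum_{j\in\mathbb Z}\sup_{[j,j+1]}q<\infty$, and $zq(z)$ belongs to $L^1$ or to $L^2$.

\medskip
The first condition holds whenever $q$ lies below a bounded, unimodal, integrable function. The second makes $f$ locally absolutely continuous.

Fix a kernel $K$ such that $\tilde K$ is even and infinitely differentiable, takes values in $[0,1]$, equals $1$ on $[-1/2,1/2]$, and vanishes outside $[-1,1]$. Choose a resolution level $J\ge1$ and an even, continuous threshold $\lambda(\om)>0$. Put $K_J(x)=JK(Jx)$ and
\begin{equation}\label{U}
U(\om)=\tilde K(\om/J)\,\frac{\tk(\om)}{f(\om)}\,\II\big(|f(\om)|>\lambda(\om)\big),\qquad
u(x)=\frac1{2\pi}\int e^{i\om x}U(\om)\,d\om .
\end{equation}
The function $u$ is real and bounded. Given a lower bound $c>0$ for $p(0)$, the EB estimator is
\begin{equation}\label{est}
\hat t=\frac{\hat\psi}{\max(\hat p,c)},\qquad \hat\psi=\frac1n\sum_{i=1}^n u(X_i),\qquad \hat p=\frac1n\sum_{i=1}^nK_J(X_i).
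\end{equation}
Discarding the frequencies where $|f|$ is small is a device of Devroye (1989) for deconvolution. We shall see that in EB estimation its cost can be bounded without knowing anything about the discarded set.

\section{Estimation error and convergence rates}\label{sec:rates}

\subsection{The posterior risk and the assumptions}

For $r>0$, let $\GG_r$ be the set of priors such that $p$ and $\psi$ have versions with H\"older norm of order $r$ at most $H$ on $[-1,1]$, and $p(0)\ge c$. These versions are the ones used in (\ref{target}). For integer $r$, the H\"older condition means that the derivative of order $r-1$ is Lipschitz. When $q$ and $\kappa$ are bounded and continuous, let $\GG$ be the set of \emph{all} priors with $p(0)\ge c$. The minimax posterior risk is
\[
\Delta_n(\GG_r)=\inf_{\hat t}\sup_{G\in\GG_r}\EE(\hat t-t)^2,
\]
and $\Delta_n(\GG)$ is defined in the same way. Throughout, $n$ is sufficiently large. Constants $C$ may depend on $q$, $\tau$ and the fixed parameters, but not on $n$, $J$ or $G$.

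Fix $\om_0\in(0,1]$ such that $|f|\ge1/2$ on $[-\om_0,\om_0]$. Let $k>1$ and $\beta\ge0$ be real numbers.

\medskip\noindent
{\bf Assumption A2.} There is a constant $A$ with the following property. On every interval $I\subset\{|\om|\ge\om_0\}$ of length $|I|\le1$, the function $f$ is continuously differentiable and, for some complex polynomial $P$ of degree at most $k-1$,
\[
|f(\om)|+|f'(\om)|+|I|^{1-k}|f'(\om)-P(\om)|\le A(1+|\om|)^{-\beta},\qquad \om\in I .
\]

This is an upper bound on the local H\"older--Zygmund norm of $f$. It allows $f$ to decay arbitrarily fast and to vanish on intervals. The index $k$ reflects the tails of $q$, and $\beta$ its smoothness.

\begin{lemma}\label{lem:suff}
Assumption A2 holds in each of the following cases.

(i) $\beta=0$ and $\PP(|Z|>L)=O(L^{-k})$.

(ii) $k$ is an integer and $|f^{(j)}(\om)|\le C(1+|\om|)^{-\beta}$ for $0\le j\le k$ and $|\om|\ge\om_0$.

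(iii) $f=\sum_{l\ge0}f_l$, where $|f_l^{(j)}(\om)|\le C_j2^{(j-k)l}(1+|\om|)^{-\beta}$ for all $j,l\ge0$ and all $\om$.
\end{lemma}

\subsection{The systematic error component}

\begin{lemma}\label{lem:bias}
Under Assumption A1, uniformly over $\GG_r$,
\[
|\EE\hat p-p(0)|\le CJ^{-r},\qquad
|\EE\hat\psi-\psi(0)|\le CJ^{-r}+\int_{-J}^{J}|f'|\,\II(|f|\le\lambda)\,d\om .
\]
If also A2 holds with $\beta>1$, then $q$ and $\kappa$ have bounded continuous versions, and the same bounds hold over $\GG$ with $r=\beta-1$.
\end{lemma}

For constant $\lambda$, the last integral is the length of the part of the plane curve $\om\mapsto f(\om)$ that lies in a disc of radius $\lambda$. A smooth curve may stay in a small disc for a long time, but it cannot travel far inside it.

\begin{lemma}\label{lem:length}
Let A2 hold, let $I$ be an interval as in A2, and put $A_I=\sup_I A(1+|\om|)^{-\beta}$. For every number $\lambda>0$,
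\[
\int_I|f'|\,\II(|f|\le\lambda)\,d\om\le C_kA_I^{1/k}\lambda^{1-1/k},\qquad
\int_I\frac{|f'|}{|f|}\,\II(|f|>\lambda)\,d\om\le C_k(A_I/\lambda)^{1/k}.
\]
\end{lemma}

The short proof uses an idea of Yomdin (1987). Closely related bounds are the higher order Glaeser inequalities of Ghisi and Gobbino (2013) and Parusi\'nski and Rainer (2018).

\subsection{The random error component}

The usual variance bound, through $\int|U|^2$, is too large near the zeros of $f$. We use instead a bound that is of $L^1$ type within each unit interval and of $L^2$ type across intervals. It rests on the Hausdorff--Young inequality for amalgam spaces (see Holland (1975)).

\begin{lemma}\label{lem:var}
Under Assumption A1, for every prior,
\[
\Var\hat p\le \frac{CJ}n,\qquad \Var\hat\psi\le\frac Cn\sum_{j\in\mathbb Z}\Big(\int_j^{j+1}|U|\,d\om\Big)^2 .
\]
\end{lemma}

The two error components are balanced by the threshold
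\begin{equation}\label{thr}
\lambda(\om)=(nS_J)^{-1/2}(1+|\om|)^{-\beta/(k+1)},\qquad S_J=\sum_{0\le j\le J}(1+j)^{-2\beta/(k+1)} .
\end{equation}
For $\beta=0$ it is of order $(nJ)^{-1/2}$ and does not involve $k$. For $r>0$ with $r\ge\beta-1$, define
\begin{equation}\label{rate}
\alpha=\frac{2(r+1-\beta)}{k-1},\qquad
\varepsilon_n=\begin{cases}
n^{-2r/(2r+1+\alpha)},& k>2\beta-1,\\
n^{-1+1/k}(\log n)^{1+1/k},& k=2\beta-1,\\
n^{-1+1/k},& k<2\beta-1.
\end{cases}
\end{equation}
Let $J_n=n^{1/(2r+1+\alpha)}$ in the first case and $J_n=n^{1/(2r+1)}$ in the other two.

\begin{theorem}\label{th:upper}
Let Assumption A1 hold. Then $\Delta_n(\GG_r)\to0$ for every $r>0$.

Suppose also that A2 holds and $r\ge\beta-1$. Then the estimator (\ref{est}) with threshold (\ref{thr}) satisfies, for all $J\ge1$,
\begin{equation}\label{main}
\sup_{G\in\GG_r}\EE(\hat t-t)^2\le C\big(J^{-2r}+v_n(J)\big),\qquad v_n(J)=J/n+n^{-1+1/k}S_J^{1+1/k}.
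\end{equation}
For $J\asymp J_n$ the right-hand side is $O(\varepsilon_n)$. If $\beta>1$, the same bounds hold over the class $\GG$ of all priors, with $r=\beta-1$ and $\alpha=0$.
\end{theorem}

\begin{remark}{\rm
The case $\beta=0$ is (\ref{intro}). If $Z$ has all moments, then $\Delta_n(\GG_r)=O(n^{-2r/(2r+1)+\eps})$ for every $\eps>0$. This is the exponent for estimating a density of smoothness $r$ from direct observations.
}\end{remark}

\section{Minimax lower bounds for the posterior risk}\label{sec:lower}

In all lower bounds of the paper, $c$ is sufficiently small and $H$ is sufficiently large, depending on the family and on $r$. The first theorem shows that the exponent in (\ref{rate}) is the best possible for all values of the parameters. It also shows that a finite mean is not enough for a polynomial rate.

\begin{theorem}\label{th:lower}
Let $k>1$, $\beta\ge0$, $r>0$ and $r\ge\beta-1$. There are error densities, not depending on $n$, with the following properties.

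(i) A1 and A2 hold, and $\Delta_n(\GG_r)\ge C^{-1}n^{-2r/(2r+1+\alpha)}$.

(ii) A1 and A2 hold, and $\Delta_n(\GG_r)\ge C^{-1}n^{-1+1/k}(\log n)^{-2\beta/k}$.

(iii) A1 holds, $\EE|Z|<\infty$, and $\Delta_n(\GG_r)\ge C^{-1}(\log n)^{-2r-2}$.
\end{theorem}

The next theorem gives a lower bound for each density with a power singularity, whatever the zeros of its characteristic function.

\begin{theorem}\label{th:sing}
Let A1 and A2 hold with $\beta>1$. Suppose that, for some point $z_0$ and some polynomial $P$,
\[
q(z_0+z)=P(z)+\sigma(z)+o(|z|^{\beta-1})\quad(z\to0),\qquad \sigma(z)=c_+z_+^{\beta-1}+c_-z_-^{\beta-1},
\]
where $\sigma$ is not a polynomial. Then $\Delta_n(\GG)\ge C^{-1}n^{-(2\beta-2)/(2\beta-1)}$. In particular, if $k>2\beta-1$, then
\begin{equation}\label{exact}
\Delta_n(\GG)\asymp n^{-(2\beta-2)/(2\beta-1)} .
\end{equation}
\end{theorem}

\section{Adaptive choice of the resolution level}\label{sec:adapt}

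The indices $k$ and $\beta$ are read off the known density $q$, so only $r$ is unknown. We remove the dependence on $r$ by the method of Lepski (see Lepski, Mammen and Spokoiny (1997)).

Let $N$ be the smallest odd integer above $32\log n$, and form $N$ disjoint blocks of $n'=\lfloor n/N\rfloor$ observations. Let $\mathcal J$ be the set of powers of two in $[1,n]$. For $J\in\mathcal J$, compute (\ref{est}) with threshold (\ref{thr}) on each block, and let $\bar t_J$ be the median of the results. Put $s_J^2=v_{n'}(J)\log n$ and
\[
\hat J=\min\big\{J\in\mathcal J:\ |\bar t_J-\bar t_{J'}|\le2s_{J'}\ \mbox{ for all } J'\in\mathcal J,\ J'\ge J\big\}.
\]
Let $\bar t$ be $\bar t_{\hat J}$ truncated to $[-n,n]$.

\begin{theorem}\label{th:adapt}
Under A1 and A2, for every $H$ and every $r>0$ with $r\ge\beta-1$,
\[
\sup_{G\in\GG_r}\EE(\bar t-t)^2\le C\varepsilon_n\log^2n .
\]
\end{theorem}

\section{Other functions of the parameter and scale families}\label{sec:scale}

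\subsection{The minimax exponent of a smooth family}

Now let $\tau$ in (\ref{target}) be general. Recall that a Schwartz function is a smooth function which, together with all its derivatives, decreases faster than any power. Define
\[
\Lambda_n=\int\frac{|\tk(\om)|}{1+\sqrt n\,|f(\om)|}\,d\om .
\]

\begin{theorem}\label{th:formula}
Let $q$ and $\kappa$ be Schwartz functions, with $\kappa$ not a multiple of $q$.

(i) For every $\eps>0$,
\[
C^{-1}n^{-\eps}\Lambda_n^2\le\Delta_n(\GG)\le C(\Lambda_n^2+n^{-1+\eps}).
\]
Consequently, $\Delta_n(\GG)=\Lambda_n^2\,n^{o(1)}$.

(ii) If $\tau$ is a polynomial of degree $j\ge1$, then $\Delta_n(\GG)\le n^{-1/j+o(1)}$ for every such $q$, and $\Delta_n(\GG)\ge C^{-1}n^{-1/j}$ for some such $q$.
\end{theorem}

Thus, among polynomials, only the linear ones are estimable at a nearly parametric rate in all these families.

\subsection{Scale parameter families}

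Let a positive observation be the product of a positive parameter and an independent error. Divide the observation and the parameter by $y$ and take logarithms. This gives the model of Section~\ref{sec:alg}, in which $q$ is the density of the logarithm of the error. Up to the factor $y$, the Bayes estimator of the scale parameter is (\ref{target}) with $\tau(\theta)=e^\theta$. Hence $\kappa(z)=e^{-z}q(z)$ and $\tk(\om)=f(\om+i)$.

We assume that, for some $a>1$ and $b>0$,
\begin{equation}\label{tails}
|q^{(j)}(z)|\le C_j\min(e^{az},e^{-bz}),\qquad j=0,1,2,\dots
\end{equation}
On the original scale, the error density is then $O(x^{a-1})$ at zero and $O(x^{-b-1})$ at infinity. Put
\[
d=a+b,\qquad \gamma=\log\frac{\sin\big(\pi(2a-1)/(2d)\big)}{\sin\big(\pi/(2d)\big)}>0 .
\]
The number $\gamma$ is the Green function of the strip $\{-b<\operatorname{Im}s<a\}$ at the points $0$ and $i$.

\begin{theorem}\label{th:scale}
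For every scale family satisfying (\ref{tails}),
\[
\Delta_n(\GG)\le\exp\big\{-(1+o(1))\sqrt{8\gamma\log n}\,\big\}.
\]
For all $a>1$ and $b>0$ there is such a family with
\[
\Delta_n(\GG)=\exp\big\{-(1+o(1))\sqrt{8\gamma\log n}\,\big\}.
\]
\end{theorem}

\section{Examples}\label{sec:ex}

\begin{example}{\bf Sums of uniform variables and beta errors.} {\rm
A sum of $\beta\ge2$ independent uniform variables on $[-1,1]$ has $f(\om)=(\sin\om/\om)^\beta$, with infinitely many zeros of order $\beta$. Lemma~\ref{lem:suff}(ii) applies for every $k$, and Theorem~\ref{th:sing} applies at an endpoint of the support. So (\ref{exact}) holds. The same is true for a beta density whose smaller shape parameter is $\beta>1$, and for the double-exponential density with $\beta=2$. In particular, the triangular, Epanechnikov and double-exponential errors all have the exact rate $n^{-2/3}$ over all priors. Only the last has a characteristic function without zeros.
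}\end{example}

\begin{example}{\bf Uniform error.} {\rm
Assumption A2 holds with $\beta=1$ and every $k$. Hence $\Delta_n(\GG_r)\le n^{-2r/(2r+1)+o(1)}$, with no condition on the tails of the prior.
}\end{example}

\begin{example}{\bf Smooth errors.} {\rm
The normal, logistic and Cauchy densities satisfy A1, and A2 for all $k$ and $\beta$. Therefore $\Delta_n(\GG)\le n^{-1+o(1)}$. The same holds for a Schwartz density whose characteristic function has bounded support, although the prior is then not identifiable.

The nearly parametric rate in the normal case is well known. It shows that the lower bound $n^{-2r/(2r+3)}$ in Example~1 of Benhaddou and Pensky (2012) does not hold once $p(y)$ is bounded below. Their argument needs a compactly supported kernel to be a signed normal mixture, whereas such mixtures are analytic.
}\end{example}

\begin{example}{\bf A scale parameter and its logarithm.} {\rm
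Let the multiplicative error be the product of a lognormal variable and $j\ge2$ log-uniform variables, so that $f(\om)=e^{-\om^2/2}(\sin\om/\om)^j$. The integrand of $\Lambda_n$ is at most $C\min(e^{-\om^2/2},n^{-1/2}|\sin\om|^{-j})$, which gives $\Lambda_n\le Cn^{-1/(2j)}$. Lemma~\ref{lem:window} below, with $\om=\pi$ and $L=n^{1/(2j)}$, gives the matching lower bound. So the minimax risk for the scale parameter is of exact order $n^{-1/j}$. In the same family, its logarithm is estimable at the rate $n^{-1+o(1)}$.
}\end{example}

\section{Discussion}\label{sec:disc}

The difference between the two types of family has a simple source. For a location parameter, the numerator and the denominator of the Bayes estimator involve $f'$ and $f$ at the same frequency. Where $f$ is small, $f'$ must be small on average. For a scale parameter, they involve $f(\om+i)$ and $f(\om)$. A zero of order $m$ at $\om$ then reduces the numerator only by the factor $e^{-\gamma m}$.

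Several points remain open. For $k\le2\beta-1$, Theorems~\ref{th:upper} and~\ref{th:lower} agree only up to a power of $\log n$. We have not tried to optimize the logarithm in Theorem~\ref{th:adapt}. Theorem~\ref{th:formula} identifies exponents only, and Theorem~\ref{th:scale} does not cover $a\le1$. Finally, all our results concern the posterior risk at a point where the marginal density is bounded below. They make no claim about the risk integrated over $y$.

\section{Proofs}\label{sec:proofs}

\subsection{Upper bounds for a location parameter}

{\bf Proof of Lemma \ref{lem:suff}.}
Case (ii) follows from Taylor's formula. In case (iii), the bounds on $f$ and $f'$ follow by summation, since $k>1$. Given $I$, let $M=\lfloor k\rfloor$. If $2^l\le1/|I|$, replace $f_l'$ by its Taylor polynomial of degree $M-1$ at a point of $I$. Replace the other $f'_l$ by zero. The total error is at most $C(1+|\om|)^{-\beta}$ times
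\[
\sum_{2^l\le1/|I|}2^{(M+1-k)l}|I|^M+\sum_{2^l>1/|I|}2^{(1-k)l}\le C|I|^{k-1}.
\]
Case (i) reduces to (iii) with $f_0=\EE e^{i\om Z}\II(|Z|\le1)$ and $f_l=\EE e^{i\om Z}\II(2^{l-1}<|Z|\le2^l)$. \hfill$\Box$

\medskip\noindent
{\bf Proof of Lemma \ref{lem:bias}.}
We have $\EE\hat p=K_J*p(0)$ and
\[
\EE\hat\psi=\frac1{2\pi}\int Uf\tilde G\,d\om,\qquad K_J*\psi(0)=\frac1{2\pi}\int\tilde K(\om/J)\,\tk\,\tilde G\,d\om .
\]
Since $|\tilde G|\le1$, these two quantities differ by at most the integral in the lemma.

Let $T$ be the Taylor polynomial of $\psi$ at $0$ of degree $\lceil r\rceil-1$. All moments of $K$ of positive order vanish, so $K_J*\psi(0)-\psi(0)=\int K_J(\psi-T)$. The part of this integral over $[-1,1]$ is $O(J^{-r})$ by the H\"older condition. Outside $[-1,1]$ we have $|K_J(x)|\le C_MJ^{-M}|x|^{-M}$ for every $M$, and $\psi$ is bounded in $L^1$ or $L^2$ uniformly in $G$. Hence that part is also $O(J^{-r})$. The same argument applies to $p$.

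If $\beta>1$, then $f$ and $\tk$ are integrable, so $q$ and $\kappa$ have bounded continuous versions. By Fourier inversion, for every prior, both smoothing errors are at most $\int_{|\om|>J/2}(|f|+|f'|)\le CJ^{1-\beta}$. \hfill$\Box$

\medskip\noindent
{\bf Proof of Lemma \ref{lem:length}.}
If $\lambda\ge A_I$, the first bound follows from $|f'|\le A_I$. Otherwise, divide $I$ into at most $2(A_I/\lambda)^{1/k}$ intervals $I'$ of length at most $(\lambda/A_I)^{1/k}$. On each $I'$, integrate the polynomial of A2 to get a polynomial $Q$ of degree at most $k$ that agrees with $f$ at one point. Then
\[
\int_{I'}|f'-Q'|\le A_I|I'|^k\le\lambda,\qquad \sup_{I'}|f-Q|\le\lambda .
\]
A real polynomial $R$ of degree at most $k$ has at most $k$ intervals of monotonicity, so $\int|R'|\,\II(|R|\le2\lambda)\le4k\lambda$. Applying this to the real and imaginary parts of $Q$ gives
\[
\int_{I'}|f'|\,\II(|f|\le\lambda)\le(8k+1)\lambda .
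\]
Summing over $I'$ proves the first bound.

For the second, split the integral over the sets $\{2^j\lambda<|f|\le2^{j+1}\lambda\}$, $j\ge0$. By the first bound, the $j$th part is at most $C_k(A_I/(2^j\lambda))^{1/k}$, and these terms form a geometric series. \hfill$\Box$

\medskip\noindent
{\bf Proof of Lemma \ref{lem:var}.}
The first bound holds because $p\le\sup q$ and $\int K_J^2=CJ$.

Let $F$ be a multiple of $(\sin(x/2)/x)^2$ with $F\ge1$ on $[0,1]$. Its Fourier transform is bounded and vanishes outside $[-1,1]$. For every $x_0$,
\[
\int_{x_0}^{x_0+1}u^2\le\int F(x-x_0)u^2(x)\,dx\le C\iint_{|\om-\om'|\le1}|U(\om)||U(\om')|\,d\om\, d\om'
\le C\sum_j\Big(\int_j^{j+1}|U|\Big)^2 .
\]
For every $\theta$ we have $\int u^2(\theta+z)q(z)\,dz\le\sum_j(\sup_{[j,j+1]}q)\int_{\theta+j}^{\theta+j+1}u^2$. Now use A1 and integrate over $\theta$. \hfill$\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{th:upper}.}
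Since $p(0)\ge c$,
\begin{equation}\label{ratio}
|\hat t-t|\le c^{-1}|\hat\psi-\psi(0)|+c^{-2}|\psi(0)|\,|\hat p-p(0)|,
\end{equation}
and $|\psi(0)|$ is bounded on the classes considered.

For the first claim, fix $J$ and take $\lambda=n^{-1/4}$. Then $\int|U|\le C_Jn^{1/4}$, so both variances tend to zero. The integral in Lemma~\ref{lem:bias} tends to $\int_{-J}^J|f'|\,\II(f=0)$. This is zero, because the derivative of an absolutely continuous function vanishes almost everywhere on its zero set. Thus $\limsup\Delta_n(\GG_r)\le CJ^{-2r}$ for every $J$.

Now assume A2 and (\ref{thr}). For $n\ge5$ we have $\lambda<1/2$. So $(-\om_0,\om_0)$ contributes nothing to the integral in Lemma~\ref{lem:bias}, and it contributes $O(1/n)$ to the bound in Lemma~\ref{lem:var}. Apply Lemma~\ref{lem:length} to the remaining part of each interval $\pm[j,j+1]$, $0\le j\le J$. There $A_I\le C(1+j)^{-\beta}$, and $\lambda(\om)$ is within a constant factor of $\lambda(j)$. The integral in Lemma~\ref{lem:bias} is therefore at most
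\[
C\sum_{j\le J}(1+j)^{-\beta/k}\lambda(j)^{1-1/k}=C(nS_J)^{-(k-1)/(2k)}S_J .
\]
In the same way,
\[
n\Var\hat\psi\le C+C\sum_{j\le J}\big((1+j)^{-\beta}/\lambda(j)\big)^{2/k}\le C(nS_J)^{1/k}S_J .
\]
Together with (\ref{ratio}), these bounds prove (\ref{main}). When $\beta>1$ they also prove it over $\GG$.

If $k>2\beta-1$, then $S_J^{1+1/k}\asymp J^{(k+1-2\beta)/k}$ and $2r+1+\alpha=(2rk+k+1-2\beta)/(k-1)$. Hence the second term of $v_n(J_n)$ is of order $J_n^{-2r}=\varepsilon_n$. The first term is no larger, because $\alpha\ge0$.

If $k\le2\beta-1$, then $k\le2r+1$, so $J_n^{-2r}=J_n/n\le n^{-1+1/k}$. Moreover, $S_{J_n}$ is $O(\log n)$ if $k=2\beta-1$ and is bounded if $k<2\beta-1$. In all three cases, for $J\asymp J_n$,
\begin{equation}\label{balance}
J^{-2r}\le Cv_n(J)\le C'\varepsilon_n .
\end{equation}
This completes the proof. \hfill$\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{th:adapt}.}
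Take $J^*\in\mathcal J$ with $J^*\asymp J_{n'}$. The sequence $s_J$ is increasing. By (\ref{main}) and (\ref{balance}), each block estimator with $J\ge J^*$ has risk at most $Cs_J^2/\log n\le s_J^2/4$. The inequalities of Markov and Hoeffding give $\PP(|\bar t_J-t|>s_J)\le e^{-N/8}\le n^{-4}$.

So, outside an event of probability $O(n^{-4}\log n)$, we have $|\bar t_J-t|\le s_J$ for all $J\ge J^*$. In that case $\hat J\le J^*$ and $|\bar t-t|\le3s_{J^*}$. On the exceptional event, $|\bar t-t|\le2n$. Finally, $s_{J^*}^2\le C\varepsilon_{n'}\log n\le C\varepsilon_n\log^2n$. \hfill$\Box$

\subsection{Lower bounds for a location parameter}

We use the two-point bound (Tsybakov (2009), Theorem 2.2) in the following form. Suppose that two priors of the class have marginal densities $p_0,p_1$ with $n\int(p_1-p_0)^2/p_0\le C$. Then the minimax risk is at least a positive multiple of $(t_1-t_0)^2$, the multiple depending only on $C$. Note that
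\begin{equation}\label{diff}
t_1-t_0=\frac{(\psi_1-\psi_0)(0)-t_0\,(p_1-p_0)(0)}{p_1(0)} .
\end{equation}

Let $\varrho$ be the standard Cauchy density. Let $\phi$ be an even Schwartz density such that $\tilde\phi$ is nonnegative and vanishes outside $(-1,1)$. One may take $\phi$ proportional to $\xi^2$, where $\tilde\xi$ is smooth, even, nonnegative and supported in $[-1/2,1/2]$. We write $\phi_h=h^{-1}\phi(\cdot/h)$, and likewise $\varrho_L$ and $\zeta_h$. Since $q$ gives positive mass to a bounded set, $q*\varrho_L\ge C^{-1}\varrho_L$ for all $L\ge1$.

\begin{lemma}\label{lem:two}
Let $q$ and $\kappa$ in (\ref{target}) be bounded and continuous, with $\kappa$ not a multiple of $q$. Let $L\ge1$, and let $D$ be a real function with
\[
\int D=0,\qquad \int|D|\le1,\qquad nL\int(1+x^2/L^2)(q*D)^2(x)\,dx\le1 .
\]
Then $\Delta_n(\GG)\ge C^{-1}\big(|q*D(0)|+|\kappa*D(0)|\big)^2$, where $C$ does not depend on $D$ or $L$.
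\end{lemma}

\noindent{\bf Proof.}
We may assume $D\ne0$. Choose two points $z$ at which $q(z)>0$ and $\kappa(z)/q(z)$ takes different values. For each of them consider the priors
\[
G_0=(1-2\eta)\delta_{-z}+\eta\varrho_L+\eta|D|/\|D\|_1,\qquad G_1=G_0+\eta D .
\]
Fix $\eta>0$ small. Then all four priors lie in $\GG$. The two values of $t_0$ are bounded and separated from each other, uniformly in $D$ and $L$. By (\ref{diff}), one of the two pairs has $|t_1-t_0|\ge C^{-1}(|q*D(0)|+|\kappa*D(0)|)$. Since $p_0\ge C^{-1}\varrho_L$, the two-point bound applies. \hfill$\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{th:sing}.}
As $\sigma$ is not a polynomial, its Fourier transform is not supported at the origin. So there is a real Schwartz function $\zeta$ such that $\tilde\zeta$ has compact support not containing $0$, and $\int\sigma(z)\zeta(-z)\,dz\ne0$. All moments of $\zeta$ vanish.

Put $D=\eta\zeta_h(\cdot+z_0)$ with $h=n^{-1/(2\beta-1)}$. By dominated convergence,
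\[
q*D(0)=\eta\int q(z_0+hz)\zeta(-z)\,dz=\eta h^{\beta-1}\Big(\int\sigma(z)\zeta(-z)\,dz+o(1)\Big).
\]
The function $\tilde D$ is supported where $|\om|\asymp1/h$, and $|\tilde D|+|\tilde D'|\le C\eta$. By Parseval's identity and A2,
\[
\int(1+x^2)(q*D)^2=\frac1{2\pi}\int\big(|f\tilde D|^2+|(f\tilde D)'|^2\big)\le C\eta^2h^{2\beta-1}.
\]
For a small fixed $\eta$, Lemma~\ref{lem:two} with $L=1$ gives the lower bound. The upper bound in (\ref{exact}) is Theorem~\ref{th:upper}. \hfill$\Box$

\medskip
The densities for Theorem~\ref{th:lower} consist of wave packets placed ever farther from the origin. Let $1\ge h_0\ge h_1\ge\dots>0$, put $\nu_l=3\sum_{j\le l}h_j^{-1}$, and define
\[
q_l(z)=\phi_{h_l}(z-2^l)\big(1+\cos\nu_l(z-2^l)\big),\qquad q=\sum_{l\ge0}m_lq_l .
\]
Each $q_l$ is a density, since $\tilde\phi(h_l\nu_l)=0$.

\begin{lemma}\label{lem:packets}
Suppose that the weights $m_l$ are positive, sum to one, and satisfy
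\[
m_{l+1}\le m_l/2,\qquad \sum_l2^lm_l<\infty,\qquad \sup_l\,2^lm_l\nu_l^r/h_l<\infty .
\]
Then A1 holds and $\EE|Z|<\infty$. If $m_l\le C2^{-kl}\nu_l^{-\beta}$, then A2 holds. Moreover, for all large $l$, with $C$ independent of $l$,
\[
\Delta_n(\GG_r)\ge C^{-1}(2^lm_l/h_l)^2\qquad\mbox{whenever}\quad nm_l^2\le h_l .
\]
\end{lemma}

\noindent{\bf Proof.}
The first claim follows from $\sum_j\sup_{[j,j+1]}q_l\le C/h_l$ and $\int|z|q_l\le C2^l$. The transform $\tilde q_l$ vanishes for $|\om|\ge\nu_l+1/h_l$, and its $j$th derivative is $O(2^{jl})$. So the second claim follows from Lemma~\ref{lem:suff}(iii).

Fix $l$, and write $h=h_l$ and $x_j=2^j-2^l$. Put
\[
\Gamma(\theta)=\phi_h(\theta+2^l),\qquad D(\theta)=\Gamma(\theta)\cos\nu_l(\theta+2^l).
\]
Consider the prior densities
\[
g_0=\frac12\Gamma+\frac12\sum_{j\ge l}2^{l-j-1}\varrho(\cdot-x_j),\qquad g_1=g_0+\frac12D .
\]
The transform $\tilde D$ vanishes for $|\om|\le\nu_l-1/h$. Hence
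\begin{equation}\label{orth}
q_j*D=(zq_j)*D=0,\qquad j<l .
\end{equation}
Let $W$ be $\Gamma$ or $D$, let $e\in\{0,1\}$, and put $j'=\min(j,l)$. For every integer $s\ge0$,
\begin{equation}\label{der}
\Big|\frac{d^s}{dx^s}\big[(z^eq_j)*W\big](x)\Big|\le C_s\,2^{ej}\,\frac{\nu_{j'}^s}{h_{j'}}\Big(1+\frac{|x-x_j|}{h_{j'}}\Big)^{-4}.
\end{equation}
To see this, differentiate the factor with index $j'$, which is the wider of the two. Then integrate against the other factor, using $(1+|v-w|)^{-4}\le(1+|v|)^{-4}(1+|w|)^4$.

\emph{Both priors lie in $\GG_r$.} Their common Cauchy part ensures $p(0)\ge C^{-1}$. Its contributions to $p$ and $\psi$ have bounded derivatives of every order, since $\EE|Z|<\infty$. By (\ref{der}) and interpolation, the H\"older norms on $[-1,1]$ of the other contributions are at most
\[
C\sum_j2^jm_j\nu_j^rh_j^{-1}(1+|x_j|)^{-4}\le C,
\]
because the $x_j$ are distinct integers.

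\emph{The marginals are close.} For each $j\ge l$ we have $p_0\ge C^{-1}2^{l-j}\varrho(\cdot-x_j)$. By (\ref{orth}), (\ref{der}) and the triangle inequality,
\[
\Big(\int\frac{(p_1-p_0)^2}{p_0}\Big)^{1/2}\le C\sum_{j\ge l}m_j2^{(j-l)/2}h^{-1/2}\le Cm_lh^{-1/2}\le Cn^{-1/2}.
\]

\emph{The Bayes estimators are far apart.} The same two relations show that $(p_1-p_0)(0)=O(m_l/h)$. They also show that the terms $j\ne l$ contribute $O(m_l/h)$ to $(\psi_1-\psi_0)(0)$, since $x_j\ge2^{j-1}$ for $j>l$. For the term $j=l$,
\[
(zq_l)*D(0)=\int(2^l+z)\phi_h^2(z)(1+\cos\nu_lz)\cos\nu_lz\,dz=\frac{2^l\|\phi\|_2^2}{2h}.
\]
Here we used that $\phi$ is even and that the transform of $\phi_h^2$ vanishes at $\nu_l$ and $2\nu_l$. By (\ref{diff}), $|t_1-t_0|\ge C^{-1}2^lm_l/h$ for large $l$. The two-point bound completes the proof. \hfill$\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{th:lower}.}
If $r=\beta-1$, part (i) follows from Theorem~\ref{th:sing} for the beta density with both parameters equal to $\beta$. Indeed, $q$ and $zq$ are then H\"older of order $r$, so $\GG_r=\GG$ for large $H$.

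In all other cases we apply Lemma~\ref{lem:packets}, with $l$ the smallest index such that $nm_l^2\le h_l$.

(i) Take $h_l=2^{-2l/\alpha}$ and $m_l\propto2^{-kl}\nu_l^{-\beta}$. Then $\nu_l\asymp1/h_l$ and $2^lm_l/h_l\asymp h_l^r$, so the conditions of the lemma hold. Also $m_l^2/h_l\asymp h_l^{2r+1+\alpha}$, so $h_l\asymp n^{-1/(2r+1+\alpha)}$.

(ii) Take $h_l=1$, so that $\nu_l=3(l+1)$, and $m_l\propto2^{-kl}\nu_l^{-\beta}$. Then $m_l\asymp n^{-1/2}$ and $2^l\asymp n^{1/(2k)}(\log n)^{-\beta/k}$.

(iii) Take $h_l=1$ and $m_l\propto2^{-l}\nu_l^{-r-1}$. Then $l\asymp\log n$ and $2^lm_l\asymp(\log n)^{-r-1}$. \hfill$\Box$

\subsection{Smooth families and the scale parameter}

\begin{lemma}\label{lem:window}
Let $q$ and $\kappa$ be as in Theorem~\ref{th:formula}. Let $L\ge1$, $|\om|\ge1/L$ and $W=[\om-1/L,\om+1/L]$. Put $\mu=\sup_W(|f|+|f'|/L)$. If $|\tk-\tk(\om)|\le|\tk(\om)|/2$ on $W$, then
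\[
\Delta_n(\GG)\ge C^{-1}\Big(\frac{|\tk(\om)|}{L(1+\sqrt n\,\mu)}\Big)^2,
\]
where $C$ does not depend on $\om$ or $L$.
\end{lemma}

\noindent{\bf Proof.}
Take $D(\theta)=\eta\phi_L(\theta)\cos(\om\theta+\varphi)$ with $0<\eta\le1$. Then $\int D=0$ and $\int|D|\le1$. The transform $\tilde D$ is supported in $W\cup(-W)$, and $|\tilde D|+|\tilde D'|/L\le C\eta$. By Parseval's identity, $L\int(1+x^2/L^2)(q*D)^2\le C\eta^2\mu^2$. So Lemma~\ref{lem:two} applies with $\eta=C^{-1}(1+\sqrt n\mu)^{-1}$. Since $\tilde\phi\ge0$, a suitable phase $\varphi$ gives
\[
\kappa*D(0)=\frac\eta{2\pi}\Big|\int\tk(\om-s)\tilde\phi(Ls)\,ds\Big|\ge\frac{\eta\,\phi(0)\,|\tk(\om)|}{2L},
\]
and $\phi(0)>0$. \hfill$\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{th:formula}.}
\emph{Upper bound in (i).} Use (\ref{U}) with $\lambda=n^{-1/2}$ and without the factor $\tilde K$. Bounding the variance by $n^{-1}\sup u^2$, we find that the root mean squared error of $\hat\psi$ is at most
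\[
\int|\tk|\,\II(|f|\le\lambda)+\lambda\int|\tk/f|\,\II(|f|>\lambda)\le2\Lambda_n .
\]
Estimate $p(0)$ in the same way, with $q$ in place of $\kappa$. The corresponding integral is at most $n^{-(1-\eps)/2}\int|f|^\eps$ for $0<\eps<1$. Now apply (\ref{ratio}). Also $\Lambda_n\ge C^{-1}n^{-1/2}$, since $|f|\le1$. So the last claim of (i) follows from the two bounds.

\emph{Lower bound in (i).} Fix $0<\eps<1/4$, and let $\Theta$ denote the integrand of $\Lambda_n$. Cover $[-n^\eps,n^\eps]$ by $O(n^{2\eps})$ disjoint intervals $I$ of length $n^{-\eps}$. Let $P$ and $Q$ be the Taylor polynomials of $\tk$ and $f$, of a large fixed degree $M$, at the centre of $I$. On the concentric interval of triple length they approximate $\tk$ and $f$, together with any prescribed number of derivatives, within $n^{-2}$.

Let $\mathcal Z_I$ consist of the origin and the complex zeros of $P$ and $Q$. An identically zero polynomial contributes no points. For $\om\in I$ put $\rho(\om)=\min(n^{-\eps},\operatorname{dist}(\om,\mathcal Z_I))$, and define
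\[
E=\{\om:\ |\om|\le n^\eps,\ |\tk(\om)|\ge1/n,\ \rho(\om)\ge n^{-2}\}.
\]
The integral of $|\tk|$ outside $E$ is $o(n^{-1/2})$, so $\int_E\Theta\ge\Lambda_n/2$. On the other hand, $\int_E\rho^{-1}\le Cn^{2\eps}\log n$. Therefore some $\om\in E$ satisfies
\begin{equation}\label{point}
\rho(\om)\Theta(\om)\ge\Lambda_n/(Cn^{2\eps}\log n).
\end{equation}

Take $L=10M/\rho(\om)$, and let $W$ be as in Lemma~\ref{lem:window}. Factoring $P$ and $Q$ shows that on $W$
\[
|P-P(\om)|\le(e^{1/10}-1)|P(\om)|,\qquad |Q|+|Q'|/L\le C|Q(\om)| .
\]
So Lemma~\ref{lem:window} applies with $\mu\le C(|f(\om)|+n^{-2})$. It gives $\Delta_n(\GG)\ge C^{-1}(\rho(\om)\Theta(\om))^2$. As $\eps$ is arbitrary, (\ref{point}) proves the lower bound.

\emph{Part (ii).} Here $\tk$ is a linear combination of $f,\dots,f^{(j)}$. At the point $\om$ of (\ref{point}), write $\rho=\rho(\om)$. We have $|Q^{(s)}(\om)|\le(M/\rho)^s|Q(\om)|$, so $|\tk(\om)|\le C\rho^{-j}(|f(\om)|+n^{-2})$. Hence
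\[
\rho\,\Theta(\om)\le C\min(\rho,\ n^{-1/2}\rho^{1-j})\le Cn^{-1/(2j)} .
\]
With (\ref{point}) and part (i), this gives the upper bound.

For the lower bound take $f(\om)=e^{-\om^2/2}(\sin\om/\om)^j$. It has a zero of exact order $j$ at $\pi$, so $\tk(\pi)\ne0$. Apply Lemma~\ref{lem:window} with $\om=\pi$ and $L=n^{1/(2j)}$, for which $\mu\le Cn^{-1/2}$. \hfill$\Box$

\begin{lemma}\label{lem:strip}
Under (\ref{tails}), as $v\to\infty$,
\[
\int|f(\om+i)|\,\II(|f(\om)|\le e^{-v})\,d\om\le\exp\{-(2+o(1))\sqrt{\gamma v}\}.
\]
\end{lemma}

\noindent{\bf Proof.}
Fix a small $\eps>0$ and put $\gamma'=\gamma-\eps$. Let $S=\{-b'<\operatorname{Im}s<a'\}$, where $1<a'<a$ and $0<b'<b$. The function $f$ is analytic in $S$ and bounded there by some $C_0\ge1$. Put $F=f/C_0$.

For $w\in S$, let $B_w$ be a conformal map of $S$ onto the unit disc with $B_w(w)=0$. Choose $a',b'$ close to $a,b$, and then choose $\delta>0$ small. By continuity of the Green function, for $|w|\le2\delta$ and $|\om|\le\delta$,
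\[
|B_w(i)|\le e^{-\gamma'},\qquad |B_w(\om)|\ge C^{-1}|\om-w| .
\]

Since $f(\cdot+i)$ is a Schwartz function, the range $|\om|>e^{\eps\sqrt v}$ contributes $O(e^{-2\sqrt{\gamma v}})$ to the integral. So does the part of the remaining range where $|F(\om+i)|\le e^{-3\sqrt{\gamma v}}$. What is left is covered by the sets
\[
E_m=\{|\om|\le e^{\eps\sqrt v}:\ |F(\om)|\le e^{-v},\ e^{-m}<|F(\om+i)|\le e^{1-m}\},
\]
where $m$ is an integer with $1\le m\le3\sqrt{\gamma v}+1$. We claim that, for each $\om_1\in E_m$,
\begin{equation}\label{meas}
\big|E_m\cap[\om_1-\delta,\om_1+\delta]\big|\le Cm\,e^{-\gamma'v/m}.
\end{equation}

Translate so that $\om_1=0$. Let $w_1,\dots,w_N$ be the zeros of $F$ in $|s|<2\delta$, counted with multiplicity, and write $F=F_1\prod_jB_{w_j}$. By the Schwarz lemma, $|F_1|\le1$. Evaluating at $i$ gives
\[
N\le m/\gamma',\qquad |F_1(i)|\ge e^{-m}.
\]
The two-constants theorem in $S\setminus\{|s|\le\delta\}$ then gives $\max_{|s|=\delta}|F_1|\ge e^{-Cm}$. The function $-\log|F_1|$ is nonnegative and harmonic in $|s|<2\delta$. By Harnack's inequality, $|F_1|\ge e^{-C_1m}$ throughout $|s|\le\delta$.

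Hence every $\om\in E_m\cap[-\delta,\delta]$ satisfies $\prod_j|B_{w_j}(\om)|\le e^{C_1m-v}$. For large $v$ the right-hand side is less than one. So $N\ge1$ and
\[
\min_j|\om-w_j|\le Ce^{-(v-C_1m)/N}\le Ce^{-\gamma'v/m}.
\]
This proves (\ref{meas}).

The set $E_m$ is covered by $Ce^{\eps\sqrt v}$ intervals of the kind in (\ref{meas}). So the sets $E_m$ together contribute at most
\[
Ce^{\eps\sqrt v}\sum_m m\,e^{-m-\gamma'v/m}\le Cv\,e^{\eps\sqrt v-2\sqrt{\gamma'v}} .
\]
Since $\eps$ is arbitrary, the lemma follows. \hfill$\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{th:scale}.}
\emph{Upper bound.} By (\ref{tails}), $q$ and $\kappa$ satisfy the conditions of Theorem~\ref{th:formula}. Take $v=\frac12\log n-(\log n)^{3/4}$. The set $\{|f|>e^{-v}\}$ contributes at most $C\exp\{-(\log n)^{3/4}\}$ to $\Lambda_n$. Lemma~\ref{lem:strip} then gives $\Lambda_n\le\exp\{-(1+o(1))\sqrt{2\gamma\log n}\}$. Now apply Theorem~\ref{th:formula}(i).

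\emph{The family for the lower bound.} The function
\[
B(s)=\frac{1-e^{\pi s/d}}{1-e^{\pi(s-2ia)/d}}
\]
maps the strip $\{-b<\operatorname{Im}s<a\}$ conformally onto the unit disc. It satisfies $B(0)=0$ and $|B(i)|=e^{-\gamma}$, and it tends to $1$ exponentially fast as $\operatorname{Re}s\to-\infty$. Also $-\log|B(x+i)|\le Ce^{-\pi|x|/d}$ for real $x$. Define
\[
f_1(s)=\exp\{-\log^2(s^2+4d^2)\}\prod_{j\ge1}\Big[B(s-j^2)\,\overline{B(-\bar s-j^2)}\Big]^j .
\]
The product converges locally uniformly in the strip and has modulus at most one. The first factor is analytic there, because $s^2+4d^2$ has positive real part. It decreases faster than any power of $|s|$, uniformly in the strip.

Since $f_1(-\bar s)=\overline{f_1(s)}$, the function $f_1$ is the Fourier transform of a real function $q_1$. Shifting the contour of the inversion integral towards either edge of the strip shows that $q_1$ satisfies (\ref{tails}).

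Let $q_0$ be the convolution of $\min(e^{az},e^{-bz})$ with the standard normal density. It satisfies (\ref{tails}), and $q_0(z)\ge C^{-1}\min(e^{az},e^{-bz})$. Its transform is $d\,e^{-s^2/2}/((a+is)(b-is))$. For small $\eta>0$, the function $q_0+\eta q_1$ is positive. Let $q$ be this function normalized to a density. It satisfies (\ref{tails}).

\emph{The risk of this family.} Let $m$ be a large integer. For $j\ne m$ we have $|m^2-j^2|\ge j$. So, at $s=m^2+i$, the factors of the product other than $B(s-m^2)^m$ have total modulus at least $\exp\{-C\sum_jje^{-\pi j/d}\}>0$. It follows that
\[
|\tk(m^2)|=|f(m^2+i)|=e^{-\gamma m+o(m)} .
\]
Take $\om=m^2$ and $L=m/|\tk(m^2)|=e^{\gamma m+o(m)}$. As $\tk'$ is bounded, the condition on $\tk$ in Lemma~\ref{lem:window} holds for large $m$. By Cauchy's estimate for $f'$,
\[
\mu\le2\sup_{|s-m^2|\le2/L}|f(s)|\le Ce^{-m^4/4}+C(C/L)^m=e^{-(\gamma+o(1))m^2}.
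\]
Fix $\eps>0$ and choose $m=\lceil(1+\eps)\sqrt{\log n/(2\gamma)}\,\rceil$. Then $\sqrt n\mu\le1$ for large $n$, and Lemma~\ref{lem:window} gives
\[
\Delta_n(\GG)\ge e^{-4\gamma m+o(m)}=\exp\big\{-(1+\eps+o(1))\sqrt{8\gamma\log n}\,\big\}.
\]
The family does not depend on $\eps$, so the proof is complete. \hfill$\Box$

\end{document}
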